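\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathrm{t}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\IG}{\mathcal{IG}}
\newcommand{\Rh}{\widehat{\mathcal{R}}}
\newcommand{\Qh}{\widehat{\mathcal{Q}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}

\title{\bf A Short Proof of the Oracle Inequalities\\ for CART and C4.5}
\author{Claude}
\date{Autonomous unpublished manuscript}

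\begin{document}
\maketitle

\begin{abstract}
Klusowski and Tian proved that greedy regression and classification trees compete with all additive functions of bounded total variation, whatever the distribution of the predictors. This paper gives a short, self-contained proof of their oracle inequalities that treats CART and C4.5 together. One Frank--Wolfe comparison bounds the training error of both algorithms, and one symmetrization passes from training to prediction. A change of measure reduces classification to the squared error case. No truncation or empirical process theorem is needed. The resulting bounds are also sharper: the estimation term loses a logarithmic factor for CART, and improves from a fourth root to a square root for C4.5.
\end{abstract}

\noindent{\it Keywords:} CART; C4.5; oracle inequality; Frank--Wolfe algorithm; change of measure

\section{Introduction}

Decision trees are simple to fit and to read, but awkward to analyze. In CART \citep{breiman} and C4.5 \citep{quinlan}, each split is chosen greedily, using the same responses that are later averaged to make predictions. The main theorem of \citet[Theorem 4.3]{kt} overcomes this difficulty. Informally, it says the following.
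\begin{quotation}
\noindent\textit{A greedy tree predicts nearly as well as any additive function, up to one error that decreases with the depth and another that reflects the number of trees of that depth.}
\end{quotation}
The second error is logarithmic in the dimension, so consistency for sparse additive models follows even with sub-exponentially many predictors. We prove both the regression and classification parts of this theorem, under the original hypotheses, from Taylor's theorem, Jensen's inequality, and a count of trees.

\subsection{Prior art}

\paragraph{Regression trees.}
\citet{scornet} proved consistency for additive models in fixed dimension. To obtain their finite sample result, \citet{kt} bound the impurity gain by averaging over a data-dependent measure on splits, a device from \citet{k20}. They then solve a quadratic recursion, apply a ratio-type deviation inequality and covering number bounds \citep[Theorems 11.4 and 9.4, Lemma 13.1]{gyorfi}, and truncate the responses. \citet{cck} extend this approach to oblique splits. \citet{zhangma} obtain the same oracle inequality for a covariance splitting rule. Related results cover CART under a sufficient impurity decrease condition \citep{mazumder} and globally optimized trees \citep{xu}.

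\paragraph{Classification trees.}
\citet{kearns} analyzed greedy trees under a weak learning assumption. For logistic models, \citet{kt} prove a second impurity gain bound, with a different measure on splits and local estimates of the curvature of the loss. They also give a second generalization argument, which truncates the log-odds and combines another uniform deviation theorem with Pinsker's inequality. We know of no other proof of this half of their theorem. \citet{bourel} studies variance and entropy impurities in a common Bregman framework.

\subsection{Related work}

We keep the plan of \citet{kt}, which is to bound the empirical risk first and then pay for the number of trees. We also keep their expansion of an additive function into stumps and their count of trees, for which they credit \citet{scornet}.

The other ingredients have precedents as well. Our empirical risk argument is the standard analysis of the algorithm of \citet{fw}, carried out inside a node; see \citet{zhang03} and \citet{wang} for versions in function spaces. The link between trees and greedy convex approximation was noted by \citet{cck}, and for squared error our inequality \eqref{eq:direction} amounts to Lemma 1 of \citet{zhangma}. Our symmetrization uses the second sample of \citet{vc} and the negative quadratic offset of \citet{lrs}. Summing likelihood ratios over a discrete model is the method of \citet{barron}. We combine it with the exponential inequality behind the mixability of squared error \citep{vovk07}. The idea that logarithmic loss controls other mixable losses appears, for sequential prediction, in \citet{vovk15}. Our contribution is to use these ideas to merge the two original proofs into one elementary proof.

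\subsection{Organization}

Sections \ref{sec:framework} and \ref{sec:trees} fix the models and the algorithms. Section \ref{sec:main} states the results, and Section \ref{sec:conclusion} summarizes the simplifications. Complete proofs follow in the supplementary material.

\section{Statistical framework}\label{sec:framework}

We observe $N\ge2$ independent copies $\bz_i=(\bx_i,y_i)$ of $\bz=(\bx,y)$, where $\bx\in\R^p$ has an arbitrary distribution.\footnote{The condition $N\ge 2$ is implicit in \citet{kt}. For $N=1$ the last term of \eqref{eq:kt_r} vanishes, and that inequality fails for $g^*=0$ with nonzero noise.} Let $\mu(\bx)=\E(y\mid\bx)$. The true model is the real-valued function $g^*=h\circ\mu$, for a link function $h$. Given a loss $\calL$, the empirical risk is $\Rh(g)=N^{-1}\sum_i\calL(y_i,g(\bx_i))$. We write $\|f\|^2=\E_{\bx}(f(\bx)^2)$, and primes on $\calL$ denote derivatives in its second argument.

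\subsection{Regression setting}

Here $h$ is the identity and $\calL(y,b)=(y-b)^2$. We assume that $\|g^*\|_\infty<\infty$ and that the noise $\varepsilon=y-\mu(\bx)$ satisfies
\begin{equation}\label{eq:noise}
\mathbb{P}(|\varepsilon|\ge u)\le2\exp(-u^2/(2\sigma^2)),\qquad u\ge0.
\end{equation}

\subsection{Classification setting}

Here $y\in\{-1,1\}$, $h(\mu)=\log\frac{1+\mu}{1-\mu}$, and $\calL(y,b)=\log(1+e^{-yb})$. A function $g$ predicts $+1$ where $g\ge0$ and $-1$ elsewhere, and $\Err(g)$ is the probability that this prediction differs from $y$.

\subsection{Common properties of the losses}

The derivative $\calL'(y,b)$ is $2(b-y)$ in regression and $(\tanh(b/2)-y)/2$ in classification. Both are constant multiples of $h^{-1}(b)-y$, so $\E(\calL'(y,g^*(\bx))\mid\bx)=0$. Moreover $0\le\calL''\le\kappa$, where $\kappa=2$ in regression and $\kappa=1/4$ in classification. By Taylor's theorem,
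\begin{equation}\label{eq:taylor}
0\le\calL(y,b+r)-\calL(y,b)-r\calL'(y,b)\le\kappa r^2/2,\qquad b,r\in\R.
\end{equation}

\section{CART and C4.5 methodology}\label{sec:trees}

We use the algorithms as defined in \citet[Section 3]{kt}. For a node $\bt$ containing $N_\bt\ge1$ observations, let $\overline y_\bt$ be their mean response and $\Rh_\bt(g)$ their mean loss. The impurity and the impurity gain are
\[
\calI(\bt)=\inf_{\beta}\Rh_\bt(\beta)=\Rh_\bt(h(\overline y_\bt)),\qquad
\IG(\bt)=\calI(\bt)-\inf_{j,s,\beta_0,\beta_1}\Rh_\bt\big(\beta_0+\beta_1\mathbf 1(x_j>s)\big).
\]
The impurity is the variance in regression (CART) and the entropy in classification (C4.5). A classification node containing only one class has $h(\overline y_\bt)=\pm\infty$ and $\calI(\bt)=0$.

The tree $T_0$ has the single leaf $\R^p$. To form $T_{k+1}$, divide each leaf of $T_k$ into $\{x_j\le s\}$ and $\{x_j>s\}$, using an optimal pair $(j,s)$ that leaves data on both sides. Any measurable rule may break ties. A leaf whose inputs or whose responses are all equal is not divided; its gain is zero.

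On each leaf $\bt$ of $T_k$, written $\bt\in T_k$, put $\hat\mu_k=\overline y_\bt$. The tree output is $\hat g_k=h\circ\hat\mu_k$. By construction,
\begin{equation}\label{eq:level}
\Rh(\hat g_k)=\sum_{\bt\in T_k}\frac{N_\bt}{N}\calI(\bt),\qquad
\Rh(\hat g_{k+1})=\Rh(\hat g_k)-\sum_{\bt\in T_k}\frac{N_\bt}{N}\IG(\bt).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Additive models}

Let $\calG^1$ consist of the functions $g(\bx)=\sum_{j=1}^pg_j(x_j)$ with Borel components. Let $\|g\|_\TV$ be the infimum of $\sum_j\TV(g_j)$ over such representations, where $\TV$ denotes total variation. Fix a depth $K\ge1$. Our bounds involve the two quantities
\[
A_K=\inf_{g\in\calG^1}\Big\{\|g-g^*\|^2+\frac{\|g\|_\TV^2}{K+3}\Big\},\qquad
\delta_K=\frac{2^K\log(Np)}{N}.
\]

\subsection{Empirical risk bound}

The best split does at least as well as a step of any size $a$ from the current constant fit along a stump. Choosing the stump of steepest descent gives the first lemma.

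\begin{lemma}[Impurity gain for CART and C4.5]\label{lmm:gain}
For every node $\bt$, every $g\in\calG^1$ with $\|g\|_\TV<\infty$, and every $a\ge0$,
\[
\IG(\bt)\ge a\big(\calI(\bt)-\Rh_\bt(g)\big)-\kappa a^2\|g\|_\TV^2/8.
\]
\end{lemma}

This bound is affine in the excess risk of the node, so it can be averaged over all leaves regardless of sign. The result is a linear recursion in the depth, which yields the following.

\begin{theorem}[Empirical risk bound for CART and C4.5]\label{thm:training}
For every $g\in\calG^1$,
\[
\Rh(\hat g_K)\le\Rh(g)+\frac\kappa2\cdot\frac{\|g\|_\TV^2}{K+3}.
\]
Consequently, $\E\big(\Rh(\hat g_K)-\Rh(g^*)\big)\le\kappa A_K/2$.
\end{theorem}

\subsection{From empirical risk to prediction risk}

In both settings we now study the leaf means $\hat\mu_K$ under squared error. Define
\[
\ell_f(\bz)=(y-f(\bx))^2-(y-\mu(\bx))^2,\qquad \Qh(f)=\frac1N\sum_{i=1}^N\ell_f(\bz_i).
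\]

\begin{lemma}[Generalization]\label{lmm:gen}
Let $B$ be the largest value of $\max\{|y|,|\mu(\bx)|\}$ among $2N$ independent observations. In both settings,
\[
\E\|\hat\mu_K-\mu\|^2\le2\,\E\Qh(\hat\mu_K)+650\,\E(B^2)\,\delta_K.
\]
\end{lemma}

For CART, $\Qh(\hat\mu_K)$ is exactly the excess empirical risk bounded in Theorem \ref{thm:training}. For C4.5, that theorem bounds the logistic loss instead. The next lemma converts one to the other, and it is the reason that classification needs no generalization bound of its own.

\begin{lemma}[Logistic loss controls squared error]\label{lmm:transfer}
In the classification setting,
\[
\E\Qh(\hat\mu_K)\le2\,\E\big(\Rh(\hat g_K)-\Rh(g^*)\big)+10\,\delta_K.
\]
\end{lemma}

\subsection{Oracle inequality}

\begin{theorem}[Oracle inequalities for CART and C4.5]\label{thm:oracle}
Let $K\ge1$. For CART in the regression setting,
\begin{equation}\label{eq:main_r}
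\E\|\hat g_K-g^*\|^2\le2A_K+1300\big(\|g^*\|_\infty^2+4\sigma^2\log(6N)\big)\delta_K.
\end{equation}
For C4.5 in the classification setting,
\begin{equation}\label{eq:main_c}
\E\,\Err(\hat g_K)-\Err(g^*)\le\big(\E\|\hat\mu_K-\mu\|^2\big)^{1/2}\le\big(A_K/2+670\,\delta_K\big)^{1/2}.
\end{equation}
In particular, both inequalities of \citet[Theorem 4.3]{kt} hold. That is, for CART,
\begin{equation}\label{eq:kt_r}
\E\|\hat g_K-g^*\|^2\le2\inf_{g\in\calG^1}\Big\{\|g-g^*\|^2+\frac{\|g\|_\TV^2}{K+3}+C_1\frac{2^K\log^2(N)\log(Np)}{N}\Big\},
\end{equation}
where $C_1$ depends only on $\|g^*\|_\infty$ and $\sigma^2$, and for C4.5, with $C_2=32$,
\begin{multline}\label{eq:kt_c}
\E\,\Err(\hat g_K)-\Err(g^*)\\
\le\inf_{g\in\calG^1}\Big\{\|g-g^*\|+2\frac{\|g\|_\TV+\|g\|_\infty+3}{\sqrt{K+3}}+C_2\Big(\frac{2^K\log^2(N)\log(Np)}{N}\Big)^{1/4}\Big\}.
\end{multline}
\end{theorem}

\subsection{Consistency}

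Taking $g=g^*$ in the definition of $A_K$ gives the following at once.

\begin{corollary}[Consistency of CART and C4.5]
Let $p$, $K$ and $g^*\in\calG^1$ depend on $N$, with $\|g^*\|_\TV=o(\sqrt K)$. If $\delta_K\to0$, then C4.5 satisfies $\E\,\Err(\hat g_K)-\Err(g^*)\to0$. If $\delta_K\log N\to0$, and $\|g^*\|_\infty$ and $\sigma$ stay bounded, then CART satisfies $\E\|\hat g_K-g^*\|^2\to0$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Three observations account for the shorter proof.
\begin{enumerate}
\item At the best constant fit in a node, the gradient of the risk is orthogonal to constants. There is thus no need to shrink that fit before adding a stump, and a global bound on $\calL''$ suffices. One argument replaces the two impurity gain proofs and their measures on splits.
\item Given two samples, the responses are bounded and the rounded trees form a finite set. One exponential moment then replaces the cited deviation and covering theorems, along with the truncation of the responses.
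\item The exponential of the negative excess logistic loss is a likelihood ratio, which remains meaningful in a pure leaf. Changing measure removes the truncation of the log-odds, the second uniform deviation bound, and Pinsker's inequality.
\end{enumerate}
Along the way, the estimation terms improve and $\|g\|_\infty+3$ disappears from the classification bound. The approximation terms keep their order in $K$, so the overall consistency rates remain logarithmic in $N$. We have not revisited the separate results of \citet{kt} on margins, interactions, and forests.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Preliminaries}

Every random variable $\xi\in\{-1,1\}$ satisfies the bound of \citet{hoeffding},
\begin{equation}\label{eq:hoeffding}
\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2/2},\qquad\lambda\in\R.
\end{equation}
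Indeed, the logarithm of the left side vanishes at $\lambda=0$, as does its derivative. Its second derivative is the variance of $\xi$ under a tilted law, which is at most $1$.

A \emph{tree function} is a function that is constant on the leaves of some tree of depth at most $K$ with splits of the form $x_j\le s$.

\begin{lemma}[Maximum over trees]\label{lmm:max}
Fix $n$ points of $\R^p$ and a set of $m$ real numbers, with $(n+1)m\le N^5$. For each tree function $f$ with values in this set, let $Z_f\in[-\infty,\infty)$ be a random variable that depends on $f$ only through its values at the $n$ points. If $\E e^{Z_f}\le1$ for all $f$, then $\E\max_fZ_f\le5N\delta_K$.
\end{lemma}

\begin{proof}
By adding redundant splits, we may give every tree $2^K-1$ splits and $2^K$ leaves at depth $K$. Each split divides the points in one of at most $p(n+1)$ ways, and each leaf has one of $m$ values. So there are at most $(p(n+1)m)^{2^K}\le e^{5N\delta_K}$ distinct variables $Z_f$. Summing over these, Jensen's inequality gives $\exp(\E\max_fZ_f)\le\sum_f\E e^{Z_f}\le e^{5N\delta_K}$.
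\end{proof}

\section{Main results}

\subsection{Impurity gain}

\begin{proof}[Proof of Lemma \ref{lmm:gain}]
If $\calI(\bt)=0$, the right side is nonpositive and there is nothing to prove. Otherwise $\beta=h(\overline y_\bt)$ is finite. Since $\beta$ is the best constant fit, the linear functional
\[
\Lambda(f)=\frac1{N_\bt}\sum_{\bx_i\in\bt}\calL'(y_i,\beta)f(\bx_i)
\]
vanishes on constants. Put $u_{j,s}(\bx)=\mathbf 1(x_j>s)-1/2$. On the functions $\pm u_{j,s}$, the functional $\Lambda$ takes finitely many values. Choose a minimizer $u$ among them, and note that $\Lambda(u)\le0$.

Write $g=\sum_jg_j$ with $v=\sum_j\TV(g_j)<\infty$. If $s_1<s_2<\cdots$ are the observed values of $x_j$, then at every data point
\[
g_j(x_j)=\text{constant}+\sum_l\big(g_j(s_{l+1})-g_j(s_l)\big)u_{j,s_l}(\bx).
\]
The absolute values of these coefficients, summed over $j$ and $l$, total at most $v$. Together with the lower bound in \eqref{eq:taylor}, this gives
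\begin{equation}\label{eq:direction}
v\Lambda(u)\le\Lambda(g)=\Lambda(g-\beta)\le\Rh_\bt(g)-\calI(\bt).
\end{equation}
The function $\beta+avu$ is a stump and $u^2=1/4$, so the upper bound in \eqref{eq:taylor} gives
\[
\IG(\bt)\ge\Rh_\bt(\beta)-\Rh_\bt(\beta+avu)\ge-av\Lambda(u)-\kappa a^2v^2/8.
\]
Insert \eqref{eq:direction} and let $v$ approach $\|g\|_\TV$.
\end{proof}

\subsection{Empirical risk}

\begin{proof}[Proof of Theorem \ref{thm:training}]
We may assume that $V=\kappa\|g\|_\TV^2/2$ is finite. Let $\calE_k=\Rh(\hat g_k)-\Rh(g)$. By \eqref{eq:level} and Lemma \ref{lmm:gain},
\[
\calE_{k+1}\le(1-a)\calE_k+a^2V/4,\qquad a\ge0.
\]
Taking $a=1$ gives $\calE_1\le V/4$. If $\calE_k\le V/(k+3)$, then $a=2/(k+3)$ gives $\calE_{k+1}\le V(k+2)/(k+3)^2\le V/(k+4)$. This proves the first claim.

For the second, suppose $\|g-g^*\|<\infty$ and apply \eqref{eq:taylor} with $b=g^*(\bx)$ and $r=g(\bx)-g^*(\bx)$. The linear term has mean zero, so $\E(\Rh(g)-\Rh(g^*))\le\kappa\|g-g^*\|^2/2$. Add the first claim and take the infimum over $g$.
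\end{proof}

\subsection{From empirical risk to prediction risk}

\begin{proof}[Proof of Lemma \ref{lmm:gen}]
Put $d_f(\bz)=(f(\bx)-\mu(\bx))^2$. For fixed bounded $f$, both $\ell_f(\bz)$ and $d_f(\bz)$ have mean $\|f-\mu\|^2$. Let $\bz_1',\dots,\bz_N'$ be an independent copy of the sample, and define
\[
S(f)=\sum_{i=1}^N\big(2\ell_f(\bz_i')-d_f(\bz_i')-2\ell_f(\bz_i)\big).
\]
Then $\E S(\hat\mu_K)=N\,\E\big(\|\hat\mu_K-\mu\|^2-2\Qh(\hat\mu_K)\big)$, and we must bound this by $650\,\E(B^2)N\delta_K$.

Generate the two samples from $2N$ independent observations $\bw_i^+,\bw_i^-$ and independent fair signs $\xi_i$, by setting $\bz_i'=\bw_i^{\xi_i}$ and $\bz_i=\bw_i^{-\xi_i}$. Condition on all the $\bw_i^\pm$, and compute $B$ from them. Then $|\hat\mu_K|\le B$. If $B=0$ then $S(\hat\mu_K)=0$, so assume $B>0$. With $\phi_f=2\ell_f-d_f/2$, we have
\[
S(f)=\sum_{i=1}^N(\xi_ib_i-c_i),\qquad b_i=\phi_f(\bw_i^+)-\phi_f(\bw_i^-),\qquad c_i=\frac{d_f(\bw_i^+)+d_f(\bw_i^-)}2.
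\]
Fix $f$ with $|f|\le B$. Since $\phi_f=(f-\mu)(3f+5\mu-8y)/2$, we have $\phi_f^2\le64B^2d_f$ at all $2N$ points, and hence $b_i^2\le256B^2c_i$. For $\lambda=1/(128B^2)$, the bound \eqref{eq:hoeffding} yields
\[
\E_\xi e^{\lambda S(f)}\le\exp\Big(\sum_i(\lambda^2b_i^2/2-\lambda c_i)\Big)\le1.
\]

Let $\tilde\mu$ be $\hat\mu_K$ rounded to the nearest multiple of $B/N$. Apply Lemma \ref{lmm:max} to $Z_f=\lambda S(f)$, with $n=2N$ and the $m=2N+1$ multiples of $B/N$ in $[-B,B]$; here $(2N+1)^2\le N^5$ because $N\ge2$. This gives $\E_\xi S(\tilde\mu)\le640B^2N\delta_K$.

As a function of the $2N$ values of $f$, the sum $S$ has partial derivatives of the form $2f+2\mu-4y$ or $4(y-f)$, each at most $8B$ in absolute value. Rounding moves each value by at most $B/(2N)$, so $S(\hat\mu_K)\le S(\tilde\mu)+8B^2$. Since $N\delta_K\ge2\log2>1$, we obtain $\E_\xi S(\hat\mu_K)\le650B^2N\delta_K$. Now average over the $\bw_i^\pm$.
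\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:transfer}]
Condition on $\bx_1,\dots,\bx_N$. For $f$ with values in $[-1,1]$, let
\[
P_f=\prod_{i=1}^N\frac{1+y_if(\bx_i)}2,\qquad Z_f=\log\frac{P_f}{P_\mu}+\frac N2\Qh(f).
\]
Thus $P_f$ is the probability mass function of independent labels with means $f(\bx_i)$, and $P_\mu>0$ is the true one. Write $\E_f$ for expectation under $P_f$. Since $\ell_f/2=(\mu-f)(y-f)-(\mu-f)^2/2$, applying \eqref{eq:hoeffding} under $P_f$ gives
\[
\E_\mu e^{Z_f}=\E_fe^{N\Qh(f)/2}=\prod_{i=1}^N\E_fe^{\ell_f(\bz_i)/2}\le1.
\]
A leaf mean is determined by the size of the leaf and its number of positive labels, so it lies in a fixed set of at most $N(N+1)$ numbers in $[-1,1]$. As $N(N+1)^2\le N^5$, Lemma \ref{lmm:max} with $n=N$ gives $\E_\mu Z_{\hat\mu_K}\le5N\delta_K$. Finally, $P_f=\exp(-N\Rh(h\circ f))$, and therefore
\[
Z_{\hat\mu_K}=N\big(\Qh(\hat\mu_K)/2-\Rh(\hat g_K)+\Rh(g^*)\big).
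\]
Average over the $\bx_i$ and rearrange.
\end{proof}

\subsection{Oracle inequality}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
For CART, Theorem \ref{thm:training} with $\kappa=2$ says that $\E\Qh(\hat\mu_K)\le A_K$. By \eqref{eq:noise}, $\E e^{\varepsilon^2/(4\sigma^2)}\le1+\int_1^\infty2t^{-2}\,dt=3$. Jensen's inequality then gives $\E\max_{i\le2N}\varepsilon_i^2\le4\sigma^2\log(6N)$, so $\E(B^2)\le2\|g^*\|_\infty^2+8\sigma^2\log(6N)$. Lemma \ref{lmm:gen} now yields \eqref{eq:main_r}.

For C4.5, Theorem \ref{thm:training} with $\kappa=1/4$ and Lemma \ref{lmm:transfer} give $\E\Qh(\hat\mu_K)\le A_K/4+10\delta_K$. Since $B=1$, Lemma \ref{lmm:gen} yields the second inequality in \eqref{eq:main_c}. Given $\bx$, the excess probability of error is zero if $\hat g_K$ and $g^*$ predict the same class. Otherwise it is $|\mu(\bx)|$, which is then at most $|\hat\mu_K(\bx)-\mu(\bx)|$. Averaging and applying Jensen's inequality proves the first inequality in \eqref{eq:main_c}.

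It remains to read off the original bounds. For $N\ge2$, both $1$ and $\log(6N)$ are at most a universal multiple of $\log^2N$, so \eqref{eq:main_r} implies \eqref{eq:kt_r}. If $\delta_K>1$, the right side of \eqref{eq:kt_c} exceeds $1$ and that inequality is trivial. If $\delta_K\le1$, then $\sqrt{670\,\delta_K}\le26\,\delta_K^{1/4}\le32(\delta_K\log^2N)^{1/4}$, and \eqref{eq:kt_c} follows from \eqref{eq:main_c} by subadditivity of the square root.
\end{proof}

\end{document}
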